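# Chain-Rule Proofs for Generalized Rules of Probabilistic Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independence in discrete probability distributions obeys more rules than the semi-graphoid ones. Bolt and van der Gaag extended five such rules, due to Studený, to infinite families, and argued their soundness by matching multiinformation terms one at a time. In this paper we give short, complete proofs for all five families. In each rule, the consequent is the premise with a sequence of sets of variables read backwards, and soundness follows by applying the chain rule of mutual information from both ends. The proofs have no boundary cases. They hold for all distributions with finite multiinformation and for all structural semi-graphoid relations. We also verify that, over five or more variables, the families are together strictly stronger than the five original rules.

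**Keywords:** Probabilistic independence · Rules of independence · Structural semi-graphoid relations · Chain rule

## 1 Introduction

Rules of independence allow statements of conditional independence to be derived from one another without numerical computation [3,7]. The best known are the semi-graphoid rules. Studený showed that these do not capture all valid inferences [8], and that no finite system of rules does [9]. He also found five further rules which, with the semi-graphoid rules, characterize the structural semi-graphoid relations over four variables [10]. Bolt and van der Gaag [1] extended these five rules to families $G3,\dots,G7$ on arbitrarily many sets of variables. Their main result is that all five families are sound. Bolt later proposed further rules [2]; we have not consulted the full text of that work and do not treat its rules.

The only earlier proof that we know for the five families is the one sketched in [1]. It expands every triplet into four multiinformation terms and locates, for each term, a partner against which it cancels. The partners are found by index arithmetic, with separate boundary cases for $G3$, $G4$ and $G7$. For $G3$ and $G4$, one of the four forms of premise is worked out and the others are left to analogy.

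In this paper we replace the matching by a single observation: each rule compares a sequence with its reversal, and the chain rule gives the same total in both directions. The method of expanding a mutual information in different orders and cancelling common terms is not ours. Kashimura et al. use it for Studený's rule $A6$ [4, Sect. 3], and this is the closest earlier argument that we know. Our contribution is to find expansions that prove all five families, in a few lines each. In particular, $G3$ and $G4$ turn out to be two rearrangements of one identity, and $G7$ turns out to be a conservation law for a flow.

## 2 Preliminaries

We recall the rules that are being generalized and derive the identities that our proofs use.

### 2.1 Semi-graphoid Rules and Studený's Rules

Let $V$ be a finite set of discrete random variables. Capital letters denote subsets of $V$, and juxtaposition denotes union. A *triplet* $\langle A,B\mid C\rangle$ consists of pairwise disjoint sets with $A,B\neq\varnothing$, and is read as "$A$ and $B$ are independent given $C$". An *independence relation* is a set of triplets. The semi-graphoid rules are

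$$
\begin{aligned}
A1:\ &\langle A,B\mid C\rangle\leftrightarrow\langle B,A\mid C\rangle\\
A2:\ &\langle A,BC\mid D\rangle\leftrightarrow\langle A,B\mid CD\rangle\wedge\langle A,C\mid D\rangle
\end{aligned}
$$

and Studený's five rules [8,10] are

$$
\begin{aligned}
A3:\ &\langle A,B\mid CD\rangle\wedge\langle A,B\mid\varnothing\rangle\wedge\langle C,D\mid A\rangle\wedge\langle C,D\mid B\rangle\leftrightarrow\\
&\langle A,B\mid C\rangle\wedge\langle A,B\mid D\rangle\wedge\langle C,D\mid AB\rangle\wedge\langle C,D\mid\varnothing\rangle\\[2pt]
A4:\ &\langle A,B\mid CD\rangle\wedge\langle A,D\mid B\rangle\wedge\langle C,D\mid A\rangle\wedge\langle B,C\mid\varnothing\rangle\leftrightarrow\\
&\langle A,B\mid D\rangle\wedge\langle A,D\mid BC\rangle\wedge\langle C,D\mid\varnothing\rangle\wedge\langle B,C\mid A\rangle\\[2pt]
A5:\ &\langle A,C\mid D\rangle\wedge\langle B,D\mid C\rangle\wedge\langle B,C\mid A\rangle\wedge\langle A,D\mid B\rangle\leftrightarrow\\
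&\langle A,C\mid B\rangle\wedge\langle B,D\mid A\rangle\wedge\langle B,C\mid D\rangle\wedge\langle A,D\mid C\rangle\\[2pt]
A6:\ &\langle A,B\mid C\rangle\wedge\langle A,C\mid D\rangle\wedge\langle A,D\mid B\rangle\leftrightarrow\\
&\langle A,B\mid D\rangle\wedge\langle A,C\mid B\rangle\wedge\langle A,D\mid C\rangle\\[2pt]
A7:\ &\langle A,B\mid CD\rangle\wedge\langle C,D\mid AB\rangle\wedge\langle A,C\mid\varnothing\rangle\wedge\langle B,D\mid\varnothing\rangle\leftrightarrow\\
&\langle A,B\mid\varnothing\rangle\wedge\langle C,D\mid\varnothing\rangle\wedge\langle A,C\mid BD\rangle\wedge\langle B,D\mid AC\rangle
\end{aligned}
$$

We write $\mathcal S=\{A1,\dots,A7\}$. The triplets on the left of a rule are its *premises*, and those on the right are its *consequents*. Every rule may be applied in a *context* $X$, that is, with a further disjoint set $X$ added to all its conditioning sets.

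### 2.2 Multiinformation and the Chain Rule

For any function $M:2^V\to\mathbb R$ and pairwise disjoint sets $A,B,C$, put

$$I(A;B\mid C)=M(ABC)+M(C)-M(AC)-M(BC),$$

and write $I(A;B)$ if $C=\varnothing$. When $M$ is the multiinformation function of a distribution, $I$ is conditional mutual information. As in [1], we take the multiinformation to be finite, which is automatic for finite-valued variables.

For every $M$, the function $I$ is symmetric in its first two arguments. Substituting the definition gives the chain rule [12]:

$$I(A;BC\mid Z)=I(A;B\mid Z)+I(A;C\mid BZ).\tag{1}$$

For a sequence $E_1,\dots,E_m$ of disjoint sets, we denote the parts to the left and to the right of $E_i$ by

$$L_i=E_1\cdots E_{i-1},\qquad R_i=E_{i+1}\cdots E_m,$$

where an empty union is $\varnothing$. Applying (1) repeatedly, from either end of the sequence, gives

$$\sum_{i=1}^m I(A;E_i\mid L_iZ)\;=\;I(A;E_1\cdots E_m\mid Z)\;=\;\sum_{i=1}^m I(A;E_i\mid R_iZ).\tag{2}$$

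The case $m=2$, called a two-by-two basic relation in [5], reads

$$I(A;B\mid Z)+I(A;C\mid BZ)=I(A;C\mid Z)+I(A;B\mid CZ).\tag{3}$$

### 2.3 Structural Relations and Balanced Rules

Call $M$ *supermodular* if $I\ge 0$ on all triplets. The *structural semi-graphoid relations* are the relations $\{\langle A,B\mid C\rangle: I(A;B\mid C)=0\}$ with $M$ supermodular [11, Ch. 5]. The independence relation of a distribution is of this form, because conditional mutual information is non-negative and vanishes exactly under conditional independence [8,12].

We call a rule *balanced* if, for every function $M$, the sum of $I$ over its premises equals the sum of $I$ over its consequents. This is the cancellation of multiinformation terms required in [1].

*A balanced rule holds, in both directions and in every context, in all structural semi-graphoid relations, and hence in all distributions with finite multiinformation.* The argument is Studený's [8]: of two equal sums of non-negative numbers, one has all its terms zero exactly when the other does. For a context $X$, use the balance for the function $S\mapsto M(SX)$.

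## 3 Balancing the Generalized Rules

We now state the five rules in the order of [1], whose Propositions 1–5 correspond to ours, and say what drives each proof. The full proofs are in the appendix. In each of Propositions 1–5, the given sets are non-empty and pairwise disjoint. In Propositions 1, 2 and 5, indices are taken modulo $n+1$.

The first rule concerns sets placed on a circle. It follows by expanding, in both orders, the information that each set shares with its two neighbours.

**Proposition 1 (rule $G5$).** *For sets $A_0,\dots,A_n$ with $n\ge2$, the following rule is balanced:*

$$\bigwedge_{i=0}^n\langle A_i,A_{i+1}\mid A_{i+2}\rangle\ \leftrightarrow\ \bigwedge_{i=0}^n\langle A_i,A_{i+1}\mid A_{i-1}\rangle .$$

Rule $A5$ is the case $n=3$ with $(A_0,A_1,A_2,A_3)=(C,A,D,B)$. This substitution and the four below are from [1].

The second rule adds a set $A$ outside the circle. It follows by expanding, from both ends, the information that $A$ shares with $k+1$ consecutive sets.

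**Proposition 2 (rule $G6$).** *For sets $A,B_0,\dots,B_n$ and $0\le k\le n$, the following rule is balanced:*

$$\bigwedge_{i=0}^n\langle A,B_i\mid B_{i+1}\cdots B_{i+k}\rangle\ \leftrightarrow\ \bigwedge_{i=0}^n\langle A,B_i\mid B_{i-k}\cdots B_{i-1}\rangle ,$$

*where the conditioning sets are empty for $k=0$.*

Rule $A6$ is the case $n=2$, $k=1$ with $(B_0,B_1,B_2)=(B,C,D)$. The case $k=1$ with arbitrary $n\ge2$ is due to Studený [9].

The next two rules concern two sets $A,B$ and a linear sequence, with $L_i$ and $R_i$ as in Sect. 2.2. In both, the consequents arise from the premises by interchanging $L_i$ and $R_i$.

**Proposition 3 (rule $G4$).** *For sets $A,B,E_1,\dots,E_m$ with $m\ge2$ even, the following rule is balanced:*

$$
\begin{aligned}
&\bigwedge_{i\text{ odd}}\big[\langle A,E_i\mid L_iB\rangle\wedge\langle B,E_i\mid R_iA\rangle\big]\wedge\bigwedge_{i\text{ even}}\big[\langle A,E_i\mid L_i\rangle\wedge\langle B,E_i\mid R_i\rangle\big]\ \leftrightarrow\\
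&\bigwedge_{i\text{ odd}}\big[\langle A,E_i\mid R_iB\rangle\wedge\langle B,E_i\mid L_iA\rangle\big]\wedge\bigwedge_{i\text{ even}}\big[\langle A,E_i\mid R_i\rangle\wedge\langle B,E_i\mid L_i\rangle\big].
\end{aligned}
$$

In [1], the sets $E_i$ are called $C_i$. Rule $A4$ is the case $m=2$ with $(D,B,A,C)$ substituted for $(A,B,E_1,E_2)$.

**Proposition 4 (rule $G3$).** *For sets $A,B,E_1,\dots,E_m$ with $m\ge2$ even, the following rule is balanced:*

$$
\begin{aligned}
&\bigwedge_{i\text{ odd}}\big[\langle A,E_i\mid L_i\rangle\wedge\langle A,E_i\mid R_iB\rangle\big]\wedge\bigwedge_{i\text{ even}}\big[\langle B,E_i\mid L_i\rangle\wedge\langle B,E_i\mid R_iA\rangle\big]\ \leftrightarrow\\
&\bigwedge_{i\text{ odd}}\big[\langle A,E_i\mid R_i\rangle\wedge\langle A,E_i\mid L_iB\rangle\big]\wedge\bigwedge_{i\text{ even}}\big[\langle B,E_i\mid R_i\rangle\wedge\langle B,E_i\mid L_iA\rangle\big].
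\end{aligned}
$$

In [1], this rule is written with two sequences $C_1,\dots,C_n$ and $D_1,\dots,D_n$. To recover that form, take $m=2n$ and

$$(E_1,\dots,E_{2n})=(C_1,D_n,C_2,D_{n-1},\dots,C_n,D_1).$$

The parts to the left and to the right of each set are then as follows.

| set | left part | right part |
|---|---|---|
| $C_i$ | $C_1\cdots C_{i-1}\,D_{n-i+2}\cdots D_n$ | $C_{i+1}\cdots C_n\,D_1\cdots D_{n-i+1}$ |
| $D_i$ | $C_1\cdots C_{n-i+1}\,D_{i+1}\cdots D_n$ | $C_{n-i+2}\cdots C_n\,D_1\cdots D_{i-1}$ |

These are the four unions that appear in the conditioning sets of [1, Prop. 4]. Rule $A3$ is the case $m=2$ with $(A,C,B,D)$ substituted for $(A,B,E_1,E_2)$.

The last rule returns to the circle. For $i\ne j$, let $A_{(i,j)}=A_{i+1}\cdots A_{j-1}$ be the union of the sets passed when going forward from $i$ to $j$; it is empty if $j=i+1$. We regard $I(A_i;A_j\mid A_{(i,j)})$ as a flow from $i$ to $j$. By (2), as much flows into each index as out of it. The rule then expresses the familiar fact that such a flow crosses any cut equally in both directions.

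**Proposition 5 (rule $G7$).** *For sets $A_0,\dots,A_n$ with $n\ge1$ odd, the following rule is balanced:*

$$\bigwedge_{i\text{ even},\ j\text{ odd}}\langle A_i,A_j\mid A_{(i,j)}\rangle\ \leftrightarrow\ \bigwedge_{i\text{ even},\ j\text{ odd}}\langle A_i,A_j\mid A_{(j,i)}\rangle .$$

In [1], the index $j$ is written as $i+k$ on the left and as $i-k$ on the right, with $k$ odd. Rule $A7$ is the case $n=3$ with $(A_0,A_1,A_2,A_3)=(A,C,D,B)$.

By Sect. 2.3, Propositions 1–5 establish the soundness of the system $\mathcal G=\{A1,A2,G3,\dots,G7\}$. That $\mathcal G$ is strictly stronger than $\mathcal S$ is stated in [1] without proof, and we add one.

**Proposition 6.** *Every relation closed under $\mathcal G$ is closed under $\mathcal S$. If $|V|\ge5$, the converse fails.*

One underivable rule suffices for this, and we use $G5$ with $n=4$. We do not verify the analogous remarks made in [1] about instances of the other four families.

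## 4 Conclusions and Future Research

We have derived the five generalized rules of Bolt and van der Gaag from the symmetry and the chain rule of mutual information, with non-negativity turning each identity into a rule of independence. The proofs also show which features of the rules matter. Propositions 3–5 use the parity of the indices only to divide them into two classes, so they remain true for sequences of any length and for any such division. We do not claim that this freedom gives rules beyond those derivable from $\mathcal G$. It would be interesting to know which further families of rules arise from reorderings other than reversal.

## Appendix: Proofs

**Proposition 1.** By (3),

$$I(A_i;A_{i-1})+I(A_i;A_{i+1}\mid A_{i-1})=I(A_i;A_{i+1})+I(A_i;A_{i-1}\mid A_{i+1}).$$

Sum over $i$. The unconditioned terms on either side run through all pairs of neighbours, and cancel. What remains is the sum over the consequents on the left and the sum over the premises on the right. ∎

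**Proposition 2.** Let $W_i=B_i\cdots B_{i+k-1}$, which is empty for $k=0$. Since $W_{i+1}B_i=W_iB_{i+k}$, the chain rule (1) gives

$$I(A;W_{i+1})+I(A;B_i\mid W_{i+1})=I(A;W_i)+I(A;B_{i+k}\mid W_i).$$

Sum over $i$. The unconditioned terms again cancel. What remains is the sum over the premises on the left and the sum over the consequents on the right. ∎

**Propositions 3 and 4.** By (3) and symmetry, for $Z=L_i$ or $Z=R_i$,

$$I(A;E_i\mid Z)+I(B;E_i\mid ZA)=I(B;E_i\mid Z)+I(A;E_i\mid ZB).$$

We rearrange this identity in two ways, the second being the classical symmetry of interaction information [6]:

$$
\begin{aligned}
d_i(Z)&:=I(A;E_i\mid Z)-I(B;E_i\mid Z)&&=I(A;E_i\mid ZB)-I(B;E_i\mid ZA),\\
e_i(Z)&:=I(A;E_i\mid Z)-I(A;E_i\mid ZB)&&=I(B;E_i\mid Z)-I(B;E_i\mid ZA).
\end{aligned}
$$

In $G4$, the two premises with index $i$ minus the two consequents with index $i$ give $d_i(L_i)-d_i(R_i)$. This is read off from the first expression for $d_i$ if $i$ is even, and from the second if $i$ is odd.

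In $G3$, the same difference is $e_i(L_i)-e_i(R_i)$. This is read off from the first expression for $e_i$ if $i$ is odd, and from the second if $i$ is even.

These differences sum to zero over $i$, because with $E=E_1\cdots E_m$, identity (2) gives

$$
\begin{aligned}
\sum_i d_i(L_i)&=I(A;E)-I(B;E)=\sum_i d_i(R_i),\\
\sum_i e_i(L_i)&=I(A;E)-I(A;E\mid B)=\sum_i e_i(R_i).
\end{aligned}
$$

Hence both rules are balanced. ∎

**Proposition 5.** Let $f(i,j)=I(A_i;A_j\mid A_{(i,j)})$. In the sequence $A_{i+1},\dots,A_{i+n}$, the part to the left of $A_j$ is $A_{(i,j)}$ and the part to its right is $A_{(j,i)}$. So (2), with $A=A_i$, gives

$$\sum_{j\ne i}f(i,j)=\sum_{j\ne i}f(j,i).$$

Sum over even $i$. Every term with two even indices occurs once on each side, and cancels. What remains is the sum over the premises on the left and the sum over the consequents on the right. ∎

**Proposition 6.** The first claim holds because, up to $A1$, the rules $A3,\dots,A7$ are instances of $G3,\dots,G7$, by the substitutions in Sect. 3.

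For the second claim, take five variables $v_0,\dots,v_4$, indexed modulo 5. Let $P$ consist of the triplets $\langle v_i,v_{i+1}\mid v_{i+2}\rangle$ and their images under $A1$. Then $P$ is not closed under $G5$, since it lacks $\langle v_0,v_1\mid v_4\rangle$. It is closed under $A1$, and we show that it contains neither side of any instance of $A2,\dots,A7$, in any context.

For $A2$, this holds because all three arguments of every triplet in $P$ are singletons. For the other rules, draw each triplet, up to $A1$, as an edge joining its first two arguments. Then $P$ is a cycle of length five, without parallel edges. Each side of $A3$ has parallel edges, each side of $A4$, $A5$ and $A7$ is a cycle of length four, and each side of $A6$ has a vertex of degree three. None of these occurs in $P$, so $P$ is closed under $\mathcal S$. ∎
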